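\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PCIC}{\mathrm{PCIC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Epos}{\mathbb{E}_{\mathrm{pos}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cpos}{\mathrm{Cov}_{\mathrm{pos}}}
\newcommand{\Vpos}{\mathbb{V}_{\mathrm{pos}}}
\DeclareMathOperator*{\Av}{Av}

\title{Sharp and Arbitrary-Order Bias Bounds\\ for Posterior Covariance Information Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} bias correction; quasi-Bayesian prediction; singular models; weighted inference

\begin{abstract}
Iba and Yano showed that the posterior covariance information criterion (PCIC) estimates the weighted quasi-Bayesian generalisation error with bias $o(n^{-1})$, provided that the training score and the evaluation loss have the same optima and the same singularities. We remove both requirements. If the evaluation loss is controlled by the power $\alpha\le1$ of the distance governing the training score, the bias of PCIC is $O(n^{-1/2-\alpha})$, and this rate is attained. Their setting has $\alpha=1$. We then construct criteria $\PCIC_r$ from covariances under the same quasi-posterior, and show that their bias can be made smaller than any given power of $n$. For bounded scores, this needs only a uniform law of large numbers with some polynomial rate. The prior and the evaluation density are arbitrary, the optimal distribution need not be unique, and the model may have dimension $n^{1-\eta}$ or be nonparametric.
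\end{abstract}

\section{Introduction}

An information criterion uses the training data to estimate the loss that a fitted model will suffer on new data. Since Akaike \cite{Akaike}, the usual justification has been a bias of order $o(n^{-1})$. For Bayesian prediction, the widely applicable information criterion (WAIC; \cite{WatanabeBook,WatanabeCV}) achieves this from posterior samples, even in singular models.

Iba and Yano \cite{IY} extended WAIC to problems in which one function is used for training and another for evaluation. They showed that their criterion, PCIC, has bias $o(n^{-1})$ under eight conditions, (C1)--(C8). The first two tie evaluation to training. The two expected losses must have the same minimisers, and they must vanish like the same monomial after a resolution of singularities. The third is the relatively finite variance condition. These are real restrictions. In a misspecified model under covariate shift, the minimiser moves with the training weights \cite{Shimodaira}. In a misspecified singular model, the variance condition can fail \cite{WatanabeRen}.

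Several finer results are known. When the log likelihood serves both purposes, Watanabe \cite{WatanabeCV} proved that WAIC and leave-one-out cross-validation differ by $O_P(n^{-3/2})$, and by $O_P(n^{-2})$ at unit temperature. Iba and Yano \cite{IY2} treated Gibbs errors for arbitrary losses. They wrote the remainder as a third posterior cumulant, and assumed that it and the increment of the learning curve are negligible. Kariya \cite{Kariya} gave an integral form of this remainder for log loss and found its exact order in two singular models. For regular models, the bias of cross-validation can be reduced \cite{Burman}, and Yanagihara and Fujisawa \cite{YF} reached any fixed order by combining leave-$k$-out criteria. Such combinations need a learning curve that is smooth in $n$. Example 2 below shows that this can fail with just two parameter values.

This study has two results. Theorem \ref{thm:1} concerns PCIC itself. It weakens the conditions of \cite{IY}, improves $o(n^{-1})$ to $O(n^{-3/2})$ in their setting, and finds the exact exponent at which their conclusion breaks down. Theorem \ref{thm:2} concerns a refinement, $\PCIC_r$, whose bias has arbitrarily high order. It needs no relation between training and evaluation and no expansion of the learning curve. For bounded scores it needs neither finite dimension nor smoothness. The criterion is built by leaving $k$ observations out, counting $k$ others twice, and extrapolating to $k=0$.

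The conditions are collected in Appendix \ref{app:cond}. The proofs are in Appendices \ref{app:1}--\ref{app:ex}.

\section{Posterior Covariance Information Criteria of Higher Order}\label{sec:main}

Let $Y=(Y_1,\dots,Y_n)$ be independent observations, and let $\pi$ be a probability measure on a measurable space $\Theta$. Scores $s_i(y,\theta)$ define the quasi-posterior
\[
\pi(d\theta;Y)\propto\exp\Big\{\sum_{i=1}^n s_i(Y_i,\theta)\Big\}\pi(d\theta),
\]
with mean, variance and covariance $\Epos$, $\Vpos$ and $\Cpos$. Given evaluation densities $h_i(y\mid\theta)>0$ and weights $w_i(y)\ge0$, the generalisation and training errors are
\begin{align*}
G_n&=-\frac1n\sum_{i=1}^n\E_{\tilde Y}\big[w_i(\tilde Y_i)\log\Epos[h_i(\tilde Y_i\mid\theta)]\big],\\
T_n&=-\frac1n\sum_{i=1}^n w_i(Y_i)\log\Epos[h_i(Y_i\mid\theta)],
\end{align*}
where $\tilde Y$ is an independent copy of $Y$. In \cite{IY} each $w_i$ is a constant. We put $\bar w_p=n^{-1}\sum_i(\E[w_i(Y_i)^p])^{1/p}$.

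The criterion of \cite{IY} and a simple variant of it are
\begin{align*}
\PCIC&=T_n+\frac1n\sum_{i=1}^n w_i(Y_i)\,\Cpos[\log h_i(Y_i\mid\theta),s_i(Y_i,\theta)],\\
\PCIC_*&=T_n+\frac1n\sum_{i=1}^n w_i(Y_i)\,\frac{\Cpos[h_i(Y_i\mid\theta),s_i(Y_i,\theta)]}{\Epos[h_i(Y_i\mid\theta)]}.
\end{align*}
Our first theorem uses Conditions (A1)--(A4) of Appendix \ref{app:cond}. Roughly, they say that for some distance $v(\theta)$ from the training optimum, the score changes by $O(v)$, its mean changes by about $v^2$, and $\log h_i$ changes by $O(v^\alpha)$.

\begin{theorem}\label{thm:1}
Assume (A1)--(A4) with $\alpha\in[0,1]$ and $l=12$. The observations need not be identically distributed. Then, for every $n$,
\[
|\E[G_n]-\E[\PCIC]|\le C\bar w_2\,n^{-1/2-\alpha},\qquad
|\E[G_n]-\E[\PCIC_*]|\le C\bar w_2\,n^{-1-\alpha/2},
\]
where $C$ depends only on the constant $\kappa$ in the conditions.
\end{theorem}

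The conditions of \cite{IY} give (A1)--(A4) with $\alpha=1$; see Appendix \ref{app:cond}. The conclusion $o(n^{-1})$ therefore extends to all $\alpha>1/2$ for PCIC, and to all $\alpha>0$ for $\PCIC_*$. The next example shows that neither the rate for PCIC nor the threshold $1/2$ can be improved.

\medskip
\noindent\textbf{Example 1.}
Let $Y_i\sim N(0,1)$, with density $\phi$. Let $\pi$ be uniform on $[-1,1]$, let $w_i=1$, and for $\alpha\in(0,1]$ let
\[
s_i(y,\theta)=-(y-\theta)^2/2,\qquad h_i(y\mid\theta)=\phi(y)\{1+\theta_+^\alpha g(y)\}.
\]
Here $\theta_+=\max(\theta,0)$, and $g$ is a nonzero step function supported in $(0,\infty)$ with $|g|\le1/2$ and $\E[g(Y_1)]=\E[Y_1^2g(Y_1)]=0$. Then (A1)--(A4) hold, and $n^{1/2+\alpha}(\E[G_n]-\E[\PCIC])$ has a strictly positive limit. The proof is in Appendix \ref{app:ex}.

\medskip
We now take the observations to be i.i.d., as in the general formulation of \cite{IY}. Let $\mathcal I_k$ be the set of tuples $(a,b)=(a_1,\dots,a_k,b_1,\dots,b_k)$ of $2k$ distinct indices from $\{1,\dots,n\}$. For such a tuple, set $\sigma(b_j)=a_j$, and set $\sigma(m)=m$ for all other $m$. Given $i$, let $\tau$ be the transposition of $i$ and $b_1$ (the identity if they are equal), and put
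\[
D_{i,a,b}(\theta)=\sum_{m=1}^n\{s_m(Y_{\tau(\sigma(m))},\theta)-s_m(Y_m,\theta)\}.
\]
Only the terms with $m\in\{i,b_1,\dots,b_k\}$ can be nonzero. Writing $\Av$ for a uniform average, we define
\begin{align*}
P_k&=-\frac1n\sum_{i=1}^n w_i(Y_i)\Av_{(a,b)\in\mathcal I_k}
\log\left(1+\frac{\Cpos[h_i(Y_i\mid\theta),e^{D_{i,a,b}}]}{\Epos[h_i(Y_i\mid\theta)]\,\Epos[e^{D_{i,a,b}}]}\right),\\
\PCIC_r&=T_n+\sum_{k=1}^r(-1)^{k-1}\binom rk P_k .
\end{align*}
When all scores equal $s$, this amounts to using $D=\sum_{j\le k}\{s(Y_{a_j},\theta)-s(Y_{b_j},\theta)\}$ and averaging over tuples with $b_1=i$.

Fix any $\theta_0\in\Theta$, and let
\begin{gather*}
f_i(y,\theta)=s_i(y,\theta_0)-s_i(y,\theta),\qquad S_i(\theta)=\E[f_i(Y_i,\theta)],\\
\Delta_n=\sup_\theta\Big|\frac1n\sum_{i=1}^n\{f_i(Y_i,\theta)-S_i(\theta)\}\Big|.
\end{gather*}
Condition (B1) of Appendix \ref{app:cond} says that $|f_i|\le\kappa$. Condition (B2) says that the scores are $\gamma$-H\"older on a bounded subset of $\mathbb R^d$, with H\"older constants having $l$ moments.

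\begin{theorem}\label{thm:2}
Let $Y_1,\dots,Y_n$ be i.i.d., let $r\ge1$, and let $n\ge2r$.
\begin{enumerate}
\item[(i)] Under (B1), there is $C=C(r,\kappa)$ such that
\[
|\E[G_n]-\E[\PCIC_r]|\le C\bar w_1\,\E\big[(\Delta_n+n^{-1})^{r/2}\big].
\]
If also $w_i\le\kappa$ and $|\log h_i|\le\kappa$, then $\E|\PCIC_r-G_n|\le C(\E[\Delta_n]+n^{-1})^{1/2}$.
\item[(ii)] For every $\varepsilon>0$ there are $l=l(r,d,\gamma,\varepsilon)$ and $C=C(r,d,\gamma,\varepsilon,\kappa)$ such that, under (B2),
\[
|\E[G_n]-\E[\PCIC_r]|\le C\bar w_1\,n^{-r/2+\varepsilon}.
\]
\item[(iii)] Under (A1)--(A4) with $l=4r+8$, there is $C=C(r,\kappa)$ such that
\[
|\E[G_n]-\E[\PCIC_r]|\le C\bar w_2\,n^{-(r+\alpha)/2}.
\]
If also $s_1=\dots=s_n$, then $\E|\PCIC_r-\PCIC|\le C\bar w_2\,n^{-1/2-\alpha}$.
\end{enumerate}
\end{theorem}

The bias bounds in (i) and (ii) are uniform over all priors and evaluation densities, which may change with $n$. Part (iii) covers the setting of \cite{IY}. There, with a common score, $\PCIC_r$ differs from PCIC by $O_P(n^{-3/2})$, so the two have the same fluctuations on the scale $n^{-1}$.

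\medskip
\noindent\textit{Remark.}
By the bounded differences inequality, the bias bound in (i) is at most $C\bar w_1(\E[\Delta_n]+n^{-1/2})^{r/2}$. Hence any polynomial rate for $\E[\Delta_n]$ gives a bias below any prescribed power of $n$, once $r$ is large. Suppose, for instance, that the score is common and that $\{f_1(\cdot,\theta)\}$ has VC-subgraph dimension $d\le n^{1-\eta}$. Then $\E[\Delta_n]=O(\sqrt{d/n})$ \cite{VW}, and the bias is $O(n^{-\eta r/4})$. This includes the $0$--$1$ loss. For a Lipschitz loss on a ball of a reproducing kernel Hilbert space with bounded kernel, $\E[\Delta_n]=O(n^{-1/2})$ \cite{BM}, and the bias is $O(n^{-r/4})$.

\medskip
Counting observations twice is essential to the construction. Leaving them out is not enough.

\medskip
\noindent\textbf{Example 2.}
Let $\mathrm{CV}_k$ be leave-$k$-out cross-validation. Consider any combination $\sum_{k=1}^Kc_{k,n}\mathrm{CV}_k$ whose deterministic coefficients sum to one and converge as $n\to\infty$. There is an ordinary Bayesian problem, with binary data and two parameter values, in which
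\[
\limsup_{n\to\infty}\sqrt n\,\Big|\E[G_n]-\sum_{k=1}^Kc_{k,n}\E[\mathrm{CV}_k]\Big|>0 .
\]
It satisfies (B2), so $\PCIC_r$ has bias $O(n^{-r/2+\varepsilon})$ there. The proof is in Appendix \ref{app:ex}.

\medskip
\noindent\textit{Remark.}
Parts (i) and (ii) cannot be extended to all independent observations, by any estimator. Suppose that an estimator has bias at most $\delta$ under every product of point masses. Under such laws $G_n=T_n$, so the estimator lies within $\delta$ of $T_n$ everywhere and corrects essentially nothing.

\medskip
\noindent\textit{Remark.}
The proof of Theorem \ref{thm:1} uses the interpolation in an observation's weight found in \cite{WatanabeCV,IY2,Kariya}. In Theorem \ref{thm:2}, repeating an observation to imitate a fresh one is the basic step of sample amplification for discrete distributions \cite{Axelrod,Feldman}, and the extrapolation is in the spirit of \cite{YF}. The proof borrows the expansion of a logarithm in replicas from the theory of diluted spin glasses \cite{PT}, and a population-level reference measure from localised PAC-Bayes analysis \cite{Catoni}. The new point is that the bias is exactly the mean of a completely degenerate $U$-statistic of order $r$. Its kernel depends on the data, and these two tools control that dependence.

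\section{Applications}

We return to the two applications in \cite{IY}. Covariates are treated as part of the i.i.d.\ observation, so expectations also average over them.

\subsection{Covariate shift adaptation}

Let $\rho(x)$ be the ratio of the test density of the covariate to its training density. Take $w_i=\rho(x)$ and $s_i=\rho(x)^\lambda\log h(y\mid x,\theta)$ with $\lambda\ge0$. Then $G_n$ is the log loss under the test distribution, and $\bar w_1=1$.

The first experiment in \cite{IY} fits a Gaussian linear model to a sinc curve, with Gaussian covariates and bounded $\rho$. The model is misspecified, so (C1) is not guaranteed when $\lambda\ne1$. Let $\theta_0$ maximise the expected score, and restrict the Gaussian prior to a ball with $\theta_0$ in its interior. The increments of $s_i$ and $\log h$ are quadratic polynomials in $\theta-\theta_0$ whose coefficients have all moments, and $S_i$ is a positive definite quadratic form. Hence (A1)--(A4) hold with $v\propto|\theta-\theta_0|$ and $\alpha=1$. So PCIC has bias $O(n^{-3/2})$ for every $\lambda$.

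Their second experiment uses a ReLU network, which is not analytic. On a bounded parameter set it satisfies (B2) with $\gamma=1$ and every $l$. Thus $\PCIC_r$ has bias $O(n^{-r/2+\varepsilon})$, whatever the set of optimal parameters looks like.

\subsection{Causal inference}

Suppose that there are $H$ treatments with known positive propensities. Let $w_i$ be the inverse propensity of the treatment received, so that $\bar w_1=H$. One often trains with clipped weights, $s_i=\min(w_i,w_{\max})\log h$, and evaluates with exact weights. Under misspecification, clipping generally moves the optimum, and (C1) then fails. However, if $\log h$ satisfies (B2), so does $s_i$, after enlarging $\kappa$. The bias of $\PCIC_r$ is then at most $CHn^{-r/2+\varepsilon}$. The constant depends on $w_{\max}$, but not on how small the propensities are.

\section{Conclusion}

PCIC does not need training and evaluation to share their optima or their singularities. Its bias is $O(n^{-1/2-\alpha})$, and this is sharp. The criteria $\PCIC_r$ use the same quasi-posterior and reach any polynomial order under conditions on the training score alone.

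We do not claim that the exponents in Theorem \ref{thm:2} are optimal for a given $r$. As in \cite{IY}, the theorems treat posterior expectations as exact. The factor $e^{D_{i,a,b}}$ is an importance weight, and its Monte Carlo error remains to be studied. The average over $\mathcal I_k$ may be replaced by randomly drawn tuples without changing the bias.

\begin{thebibliography}{99}\small
\bibitem{Akaike} H. Akaike. Information theory and an extension of the maximum likelihood principle. \emph{Proc. 2nd Int. Symp. Information Theory}, 267--281, 1973.
\bibitem{AG} M. A. Arcones and E. Gin\'e. Limit theorems for $U$-processes. \emph{Ann. Probab.} 21, 1993.
\bibitem{Axelrod} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. arXiv:1904.12053.
\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.
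\bibitem{Burman} P. Burman. A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika} 76, 1989.
\bibitem{Catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{Feldman} V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.
\bibitem{IY} Y. Iba and K. Yano. Posterior covariance information criterion for weighted inference. arXiv:2106.13694.
\bibitem{IY2} Y. Iba and K. Yano. Posterior covariance information criterion for general loss functions. arXiv:2206.05887.
\bibitem{Kariya} N. Kariya. Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.
\bibitem{PT} D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. \emph{Probab. Theory Related Fields} 130, 2004.
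\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem{Shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90, 2000.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WatanabeBook} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{WatanabeCV} S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{WatanabeRen} S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. arXiv:1001.2957.
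\bibitem{YF} H. Yanagihara and H. Fujisawa. Iterative bias correction of the cross-validation criterion. \emph{Scand. J. Statist.} 39, 2012.
\end{thebibliography}

\appendix

\section{Conditions for the theorems}\label{app:cond}

\textbf{Conditions.}
Throughout, all functions and suprema are assumed measurable. We also assume that $\int h_i(y\mid\theta)\pi(d\theta)<\infty$, and that $w_i(Y_i)$ and $w_i(Y_i)\log\int h_i(Y_i\mid\theta)\pi(d\theta)$ are integrable. Under each set of conditions below, $\sup_\theta|f_i(Y_i,\theta)|$ is integrable, so $\E[G_n]$ is finite.

Let $\kappa\ge1$ and $\ell_i(y,\theta)=\log h_i(y\mid\theta)-\log h_i(y\mid\theta_0)$. The first set of conditions asks for a function $v:\Theta\to[0,1]$ and finite functions $M_i(y)\ge0$ with the following properties.
\begin{enumerate}
\item[(A1)] $|f_i(y,\theta)|\le M_i(y)v(\theta)$, $\ |S_i|\le\kappa v^2$, and $n^{-1}\sum_iS_i\ge v^2/\kappa$.
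\item[(A2)] $|\ell_i(y,\theta)|\le M_i(y)v(\theta)^\alpha$, where $v^0=1$.
\item[(A3)] $\E[M_i(Y_i)^l]\le\kappa$ and $\E[\Xi^l]\le\kappa$, where
\[
\Xi=\sup_{\theta:\,v(\theta)>0}\frac{|\sum_i\{f_i(Y_i,\theta)-S_i(\theta)\}|}{\sqrt n\,v(\theta)} .
\]
\item[(A4)] $\pi(v\le2t)\le\kappa\,\pi(v\le t)$ for all $t>0$.
\end{enumerate}
Each of the next two conditions is used on its own.
\begin{enumerate}
\item[(B1)] $|f_i(y,\theta)|\le\kappa$ for all $i,y,\theta$.
\item[(B2)] $\Theta\subset[0,1]^d$ and $|s_i(y,\theta)-s_i(y,\theta')|\le M_i(y)\|\theta-\theta'\|_\infty^\gamma$, where $0<\gamma\le1$ and $\E[M_i(Y_i)^l]\le\kappa$.
\end{enumerate}

\noindent\textbf{Discussions on conditions.}
We check that the conditions of \cite{IY} imply (A1)--(A4) with $\alpha=1$. In each chart of their compact resolution they have
\[
S_i=A_{s,i}(u)u^{2k},\qquad f_i=a_{s,i}(y,u)u^k,\qquad w_i\ell_i=-a_{h,i}(y,u)u^k,
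\]
and the prior density is a positive function times the absolute value of a monomial. We read their (C2), as their asymptotic argument does, with the positive factors $A_{s,i}$ bounded above and below uniformly in $i$ and $n$.

Take $v$ to be a constant multiple of $(n^{-1}\sum_iS_i)^{1/2}$, so that $v\asymp|u^k|$. Their (C8) bounds the moments of $\sup_u|a_{s,i}|$ and $\sup_u|a_{h,i}|$, and their (C5) bounds $w_i$ above and below. This gives (A1), (A2), the first half of (A3), and $\bar w_2=O(1)$.

Their functional central limit theorem (C7) gives $\Xi=O_P(1)$. For a sum of independent centred processes, the Hoffmann-J\o rgensen inequality \cite[Proposition A.1.5]{VW} bounds the $L^l$ norm of the supremum by a constant times the sum of a fixed quantile of that supremum and the $L^l$ norm of the largest summand. Here the summands are bounded by $(M_i(Y_i)+\kappa)/\sqrt n$, so the second half of (A3) follows. Finally, the monomial forms give $\pi(v\le t)\asymp t^{c}(\log(1/t))^{m-1}$ as $t\to0$, for some $c>0$ and $m\ge1$ \cite{WatanabeBook}. This implies (A4).

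Conversely, (A1)--(A4) require no analyticity, no limit theorem and no lower bound on the weights. They also place no restriction on where the evaluation loss is minimised.

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

The proof has two steps. We bound the cumulants of tilted quasi-posteriors, and then express the bias exactly through such cumulants.

\medskip
\noindent\textbf{The first step: cumulants under a bounded tilt.}

\begin{lemma}\label{lem:cum}
Assume (A1) and (A4). Fix the data and a number $M\ge\max(1,\Xi)$. Let $\mu(d\theta)\propto e^{\omega(\theta)}\pi(d\theta;Y)$ with $|\omega|\le M$. Suppose that $|\varphi_j|\le Mv^{e_j}$ with $e_j\in[0,2]$ for $j=1,\dots,p$, and let $\bar e=\sum_je_j$. Then the joint cumulant under $\mu$ satisfies
\[
|\mathrm{cum}_\mu(\varphi_1,\dots,\varphi_p)|\le C(p,\kappa)\,M^{p+\bar e}\,n^{-\bar e/2}.
\]
\end{lemma}

\begin{proof}
Put $z=\sqrt n\,v$. By (A1),
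\[
-\kappa z^2-Mz-M\le-\sum_if_i(Y_i,\theta)+\omega\le-z^2/\kappa+Mz+M .
\]
The integral of the exponential of the middle expression is therefore at least $e^{-\kappa-2M}\pi(z\le1)$, which is positive by (A4). For $z\ge8\kappa^2M$ we have $Mz+3M+\kappa\le z^2/(2\kappa)$, so on that set
\[
\frac{d\mu}{d\pi}\le\frac{e^{-z^2/(2\kappa)}}{\pi(z\le1)}.
\]
By (A4), $\pi(z\le2^{j+1})\le\kappa^{j+1}\pi(z\le1)$. Hence, for $0\le q\le2p$,
\[
\int z^q\,d\mu\le(8\kappa^2M)^q+\sum_{j\ge0}2^{(j+1)q}\kappa^{j+1}e^{-4^j/(2\kappa)}\le CM^q .
\]
A joint cumulant is a fixed linear combination, over partitions of $\{1,\dots,p\}$, of products of mixed moments. Applying the last bound to each factor proves the lemma.
\end{proof}

\noindent\textbf{The second step: an exact expression for the bias.}
Fix $i$, and write $\ell=\ell_i(Y_i,\cdot)$, $f=f_i(Y_i,\cdot)$ and $\tilde f=f_i(\tilde Y_i,\cdot)$. For $x,t,u\in[0,1]$ let
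\[
\Lambda(x,t,u)=\log\Epos\big[e^{x\ell+(1-t)f-u\tilde f}\big],\qquad R(t,u)=\Lambda(1,t,u)-\Lambda(0,t,u).
\]
Thus $R(t,u)+\log h_i(Y_i\mid\theta_0)$ is the log predictive density at $Y_i$ when $Y_i$ has training weight $t$ and $\tilde Y_i$ has training weight $u$. Exchanging $Y_i$ and $\tilde Y_i$ shows that the $i$th term of $n\E[G_n-T_n]$ is
\[
\E\big[w_i(Y_i)\{R(1,0)-R(0,1)\}\big].
\]
With subscripts denoting derivatives, the $i$th penalty terms of $\PCIC_*$ and PCIC are $w_i(Y_i)R_t(1,0)/n$ and $w_i(Y_i)\Lambda_{xt}(0,1,0)/n$. Taylor's formula gives
\begin{align*}
R(1,0)-R(0,0)&=R_t(1,0)-\int_0^1tR_{tt}(t,0)\,dt,\\
R(0,1)-R(0,0)&=R_u(0,0)+\int_0^1(1-u)R_{uu}(0,u)\,du .
\end{align*}
Let $\Cov_x$ be the covariance under the tilted measure at $(x,0,0)$. This measure does not involve $\tilde Y_i$, so $\E_{\tilde Y}[R_u(0,0)]=-\int_0^1\Cov_x[\ell,S_i]\,dx$. Since $R=\int_0^1\Lambda_x\,dx$, we obtain
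\begin{equation}\label{eq:exact}
\E[G_n-\PCIC_*]=\frac1n\sum_i\E[w_i(Y_i)J_i],\qquad
\PCIC_*-\PCIC=\frac1n\sum_iw_i(Y_i)J_i',
\end{equation}
where
\begin{align*}
J_i&=\int_0^1\Cov_x[\ell,S_i]\,dx-\int_0^1\!\!\int_0^1\{t\Lambda_{xtt}(x,t,0)+(1-t)\Lambda_{xuu}(x,0,t)\}\,dx\,dt,\\
J_i'&=\int_0^1(1-x)\Lambda_{xxt}(x,1,0)\,dx .
\end{align*}
The derivatives of $\Lambda$ are joint cumulants of $\ell$, $-f$ and $-\tilde f$. Lemma \ref{lem:cum}, with $M=\kappa+\Xi+2M_i(Y_i)+M_i(\tilde Y_i)$, gives
\[
|J_i|\le CM^6n^{-1-\alpha/2},\qquad|J_i'|\le CM^6n^{-1/2-\alpha}.
\]
Now use the Cauchy--Schwarz inequality, (A3), and $1/2+\alpha\le1+\alpha/2$. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

We first write the bias as the mean of a degenerate $U$-statistic. We then bound such statistics when the data select the kernel. The last three steps prove (i), (ii) and (iii). Let $P$ be the law of one observation, let $Y_0\sim P$ be independent of $Y$, and write $\mu(\varphi)=\int\varphi\,d\mu$.

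\medskip
\noindent\textbf{The first step: the bias as a $U$-statistic.}
For a data set $y$, let
\[
\Phi_i(y_0;y)=-w_i(y_0)\log\int h_i(y_0\mid\theta)\pi(d\theta;y).
\]
Let $Y^{a,b}=(Y_{\sigma(m)})_m$ be the data with position $b_j$ overwritten by $Y_{a_j}$ for each $j$. Tilting the quasi-posterior by $e^{D_{i,a,b}}$ gives the quasi-posterior of $(Y_{\tau(\sigma(m))})_m$. Therefore
\[
T_n+P_k=\Av_i\Av_{\mathcal I_k}\Phi_i\big(Y_i;(Y_{\tau(\sigma(m))})_m\big).
\]
The vector $(Y_{\tau(m)})_m$ is i.i.d., $Y_i=Y_{\tau(b_1)}$, and $b_1$ is not in the range of $\sigma$. Hence
\[
\E[T_n+P_k]=g_k:=\Av_i\Av_{\mathcal I_k}\E[\Phi_i(Y_0;Y^{a,b})].
\]
Put $g_0=\E[G_n]$. The coefficients of the $P_k$ in $\PCIC_r$ sum to one. Moreover, for $J\subset\{1,\dots,r\}$, the restriction $(a_J,b_J)$ of a uniform element of $\mathcal I_r$ is uniform on $\mathcal I_{|J|}$. Thus
\begin{equation}\label{eq:alt}
\E[G_n-\PCIC_r]=\sum_{k=0}^r(-1)^k\binom rk g_k
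=\Av_i\Av_{\mathcal I_r}\E\sum_J(-1)^{|J|}\Phi_i(Y_0;Y^{a_J,b_J}).
\end{equation}

Fix $i$ and $b$, and let $\mathcal D=(Y_m)_{m\notin b}$. For a function $K(y_1,\dots,y_r)$, not necessarily symmetric, define
\[
U(K)=\Av_a\int K\,d\big[(\delta_{Y_{a_1}}-P)\otimes\dots\otimes(\delta_{Y_{a_r}}-P)\big],
\]
where $a$ runs over $r$-tuples of distinct indices outside $b$. Note that $U$ annihilates constants and that $|U(K)|\le2^r\sup|K|$.

Let $F(y_1,\dots,y_r)$ be the value of $\Phi_i(Y_0;\cdot)$ when position $b_j$ holds $y_j$ and the other positions hold $\mathcal D$. The variables $Y_{b_j}$ are independent of $(Y_0,\mathcal D)$. Integrating them out of the alternating sum in \eqref{eq:alt} and averaging over $a$ gives exactly $(-1)^rU(F)$.

For a probability measure $\mu$ on $\Theta$ and $y=(y_1,\dots,y_r)$, put
\[
\psi(y,\theta)=-\sum_{j=1}^rf_{b_j}(y_j,\theta),\qquad K_\mu(y)=\log\mu\big(e^{\psi(y,\cdot)}\big).
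\]
For a prior $\nu$, let $\nu_{\mathcal D}\propto\exp\{-\sum_{m\notin b}f_m(Y_m,\cdot)\}\nu$. With $\pi'\propto h_i(Y_0\mid\cdot)\pi$, we have
\[
F=-w_i(Y_0)\{K_{\pi'_{\mathcal D}}-K_{\pi_{\mathcal D}}\}+\text{a term free of }y .
\]
Given $Y_0$, the measure $\pi'$ is just another prior. Consequently
\begin{equation}\label{eq:red}
|\E[G_n-\PCIC_r]|\le2\bar w_1\max_b\sup_\nu\E|U(K_{\nu_{\mathcal D}})|,
\end{equation}
where $\nu$ ranges over all nonrandom priors. The evaluation densities no longer appear.

\medskip
\noindent\textbf{The second step: kernels selected by the data.}
The first lemma is classical \cite{AG}. We include a short proof.

\begin{lemma}\label{lem:U}
There is $c=c(r)>0$ such that $\E\exp\{cn|U(K)|^{2/r}\}\le2$ for every nonrandom $K$ with $|K|\le1$.
\end{lemma}

\begin{proof}
Call a kernel canonical if its $P$-integral in each single argument vanishes. For a canonical kernel $\bar K$ bounded by $1$, at most $n$ observations, and $p\ge2$, we claim that
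\[
\Big\|\sum_{a_1<\dots<a_r}\bar K(Y_{a_1},\dots,Y_{a_r})\Big\|_p\le(pn)^{r/2}.
\]
Group the terms by $a_r=m$. The groups $d_m$ are martingale differences, so $\|\sum d_m\|_p^2\le(p-1)\sum\|d_m\|_p^2$ \cite{Rio}. Given $Y_m$, the group $d_m$ is a sum of the same kind of order $r-1$. The claim follows by induction on $r$.

The kernel $y\mapsto\int K\,d\bigotimes_j(\delta_{y_j}-P)$ is canonical and bounded by $2^r$. There are $r!$ orderings of $a$, and at least $(n/2r)^r$ tuples. Hence $\|U(K)\|_p\le C(p/n)^{r/2}$ for $p\ge2$. It follows that $\E[(n|U(K)|^{2/r})^j]\le(C'j)^j$ for all integers $j\ge1$. Summing the exponential series finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sel}
Let $V(\omega)$ be functions of the data with $\E\exp\{cn|V(\omega)|^{2/r}\}\le2$ for each $\omega$. Let $Q$ be a nonrandom probability measure. Let $Q_Y$ be a data-dependent one with $dQ_Y/dQ\le e^I$, where $I=I(Y)\ge0$. Then
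\[
\E\int|V|\,dQ_Y\le C(r,c)\,n^{-r/2}\,\E[(1+I)^{r/2}].
\]
\end{lemma}

\begin{proof}
Put $X=cn|V|^{2/r}$. Since $X\le I+(X-I)_+$, we have $X^{r/2}\le C(I^{r/2}+e^{X-I})$. Also $\E\int e^{X-I}dQ_Y\le\int\E[e^X]\,dQ\le2$.
\end{proof}

We shall also use the following expansion. If $0<\epsilon\le u(\theta)\le1$, then
\begin{equation}\label{eq:rep}
\log\mu(u)=-\sum_{t\ge1}\frac1t\int\prod_{j=1}^t\{1-u(\theta_j)\}\,\mu^{\otimes t}(d\theta_1\cdots d\theta_t),
\end{equation}
and the $t$th integrand lies in $[0,(1-\epsilon)^t]$.

\medskip
\noindent\textbf{The third step: bounded scores.}
Assume (B1). Fix $\nu$, and define the nonrandom probability measure $\nu^*\propto\exp\{-\sum_{m\notin b}S_m\}\nu$. Since $|\sum_{m\notin b}\{f_m(Y_m,\cdot)-S_m\}|\le n\Delta_n+2r\kappa$, we have
\[
d\nu_{\mathcal D}/d\nu^*\le e^I,\qquad I=2n\Delta_n+4r\kappa .
\]
Apply \eqref{eq:rep} to $u=e^{\psi(y,\cdot)-r\kappa}$, with $\epsilon=e^{-2r\kappa}$. For fixed $(\theta_1,\dots,\theta_t)$, the integrand is a nonrandom kernel in $y$, bounded by $(1-\epsilon)^t$. The density of $\nu_{\mathcal D}^{\otimes t}$ with respect to $(\nu^*)^{\otimes t}$ is at most $e^{tI}$. Lemmas \ref{lem:U} and \ref{lem:sel} yield
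\[
\E|U(K_{\nu_{\mathcal D}})|\le Cn^{-r/2}\sum_{t\ge1}\frac{(1-\epsilon)^t}{t}\,\E[(1+tI)^{r/2}]\le C\,\E[(\Delta_n+n^{-1})^{r/2}].
\]
With \eqref{eq:red}, this proves the bias bound in (i).

Now suppose also that $w_i\le\kappa$ and $|\log h_i|\le\kappa$. We bound $T_n-G_n$ and $P_k$ separately. Apply \eqref{eq:rep} to $u=e^{-\kappa}h_i(y\mid\cdot)$. For fixed $(\theta_1,\dots,\theta_t)$, the $t$th integrand in $T_n-G_n$ is an average of $n$ independent centred variables bounded by $\kappa(1-e^{-2\kappa})^t$. After division by this bound, it satisfies the hypothesis of Lemma \ref{lem:sel} with $r=1$, by Hoeffding's inequality. The quasi-posterior has density at most $e^{2n\Delta_n}$ with respect to the probability measure proportional to $e^{-\sum_mS_m}\pi$. Summing over $t$ as before gives
\[
\E|T_n-G_n|\le C(\E[\Delta_n]+n^{-1})^{1/2}.
\]

For $P_k$, let $\zeta_m=f_m(Y_m,\cdot)-f_m(\tilde Y_m,\cdot)$ and $\chi_m=-\E\,\Epos[\zeta_m]$. Then $\Av_m\chi_m\le\E[\Delta_n]$. Let $\mu_t\propto e^{t\zeta_m}\pi(\cdot\,;Y)$, so that $\mu_1$ is the quasi-posterior with $Y_m$ replaced by $\tilde Y_m$. Exchanging these two variables gives $\chi_m=\E[\mu_1(\zeta_m)]$. If one probability measure has density at most $C$ with respect to another, its variances are at most $C$ times as large. Therefore
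\[
2\chi_m=\E[\mu_1(\zeta_m)-\mu_0(\zeta_m)]=\int_0^1\E\,\mathbb V_{\mu_t}[\zeta_m]\,dt\ge e^{-4\kappa}\,\E\,\Vpos[\zeta_m].
\]
For $j\ne m$, deleting positions $j$ and $m$ changes the quasi-posterior density by a bounded factor, and makes the measure independent of $(Y_j,Y_m)$. Under that measure we may replace $Y_j$ by $\tilde Y_m$. Hence
\[
\E\,\Vpos[f_m(Y_m,\cdot)-f_m(Y_j,\cdot)]\le C\,\E\,\Vpos[\zeta_m]\le C\chi_m ,
\]
and so $\E\,\Vpos[D_{i,a,b}]\le C(\chi_i+\sum_j\chi_{b_j})$.

Adding a $\theta$-free term to $D=D_{i,a,b}$ does not change $P_k$. From now on we use $-f_m$ in place of $s_m$ in the definition of $D$. The logarithm in $P_k$ equals
\begin{equation}\label{eq:cov}
\int_0^1\!\!\int_0^1\Cov_{x,t}[\ell_i(Y_i,\cdot),D]\,dx\,dt,
\end{equation}
where $\Cov_{x,t}$ refers to the quasi-posterior tilted by $e^{x\ell_i(Y_i,\cdot)+tD}$. Here $\ell_i$ and $D$ are bounded, so \eqref{eq:cov} is at most $C\,\Vpos[D]^{1/2}$ in absolute value. Averaging and using Jensen's inequality gives $\E|P_k|\le C(\E[\Delta_n])^{1/2}$. This completes (i).

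\medskip
\noindent\textbf{The fourth step: H\"older scores.}
Assume (B2). We bound $U(K_\mu)$ uniformly over all probability measures $\mu$. Set
\[
\eta=\frac{\varepsilon}{1+(1+d/\gamma)r/2},\qquad L=n^\eta,\qquad l=1+\frac r{2\eta},\qquad\beta(y)=\sum_jM_{b_j}(y_j).
\]
Since $|K_\mu|\le\beta$,
\begin{equation}\label{eq:tail}
\E\sup_\mu|U(K_\mu1_{\beta>L})|\le2^r\int\beta1_{\beta>L}\,dP^{\otimes r}\le CL^{1-l}=Cn^{-r/2}.
\end{equation}

Partition $\Theta$ into $N\le CL^{d/\gamma}$ nonempty cells $\Theta_c$ of diameter at most $L^{-1/\gamma}$. On $\{\beta\le L\}$ we have $|\psi|\le L$, and $\psi(y,\cdot)$ varies by at most $1$ within a cell. Fix $\vartheta^0\in\prod_c\Theta_c$. For a probability vector $p$ and $\vartheta\in\prod_c\Theta_c$, let
\[
Z_{p,\vartheta}(y)=\sum_cp_ce^{\psi(y,\vartheta_c)},\qquad
u_{p,\vartheta}=\frac{Z_{p,\vartheta}}{e\,Z_{p,\vartheta^0}}.
\]
Then $u_{p,\vartheta}\in[e^{-2},1]$ on $\{\beta\le L\}$.

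Given $\mu$, take $p_c=\mu(\Theta_c)$ and draw each $\vartheta_c$ from $\mu(\cdot\mid\Theta_c)$, arbitrarily if $p_c=0$. The mean of $Z_{p,\vartheta}$ is then $\mu(e^\psi)$. Apply \eqref{eq:rep} to the law of $\vartheta$, and truncate the series at $T=\lceil C\log n\rceil$. This shows that $K_\mu1_{\beta\le L}$ is uniformly within $n^{-r}$ of a mixture of the kernels
\[
\Gamma=1_{\beta\le L}\Big[1+\log Z_{p,\vartheta^0}-\sum_{t=1}^T\frac1t\prod_{j=1}^t(1-u_{p,\vartheta^j})\Big].
\]
These kernels are indexed by $(p,\vartheta^1,\dots,\vartheta^T)$, and $|\Gamma|\le1+L+T\le CL$.

Suppose that $p$ moves by at most $e^{-2L}\delta$ in $\ell^1$, and each $\vartheta^j_c$ with $j\ge1$ moves within its cell by at most $(\delta/L)^{1/\gamma}$. Then each $\log Z$ changes by at most $2\delta$, each $u$ by at most $4\delta$, and $\Gamma$ by at most $(2+4T)\delta$. Take $\delta=n^{-r}/(2+4T)$. We obtain a nonrandom $n^{-r}$-net $\mathcal N$ of these kernels in the supremum norm, with
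\[
\log|\mathcal N|\le CN(L+T\log n)\le CNL .
\]
Apply Lemmas \ref{lem:U} and \ref{lem:sel} with $Q$ uniform on $\mathcal N$, with $Q_Y$ the point mass at a maximiser of $|U(\Gamma)|$ over $\mathcal N$, and with $I=\log|\mathcal N|$. This gives
\[
\E\sup_\mu|U(K_\mu1_{\beta\le L})|\le CL(NL/n)^{r/2}+Cn^{-r}\le Cn^{-r/2+\varepsilon}.
\]
Together with \eqref{eq:red} and \eqref{eq:tail}, this proves (ii).

\medskip
\noindent\textbf{The fifth step: Conditions (A1)--(A4).}
Fix $i$ and $(a,b)\in\mathcal I_r$. Let $D_j=f_{b_j}(Y_{b_j},\cdot)-f_{b_j}(Y_{a_j},\cdot)$ and
\[
\Lambda(x,t_1,\dots,t_r)=\log\Epos\Big[\exp\Big\{x\ell_i(Y_0,\cdot)+\sum_jt_jD_j\Big\}\Big].
\]
Up to sign, the alternating sum in \eqref{eq:alt} equals
\[
w_i(Y_0)\int_{[0,1]^{r+1}}\partial_x\partial_{t_1}\cdots\partial_{t_r}\Lambda .
\]
Take $M=\kappa+\Xi+M_i(Y_0)+\sum_j\{M_{b_j}(Y_{b_j})+M_{b_j}(Y_{a_j})\}$. Lemma \ref{lem:cum} bounds the integrand by $CM^{2r+2}n^{-(r+\alpha)/2}$. The bias bound in (iii) follows from the Cauchy--Schwarz inequality and (A3).

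Finally, suppose that the scores are equal. Let $M$ be $\kappa+\Xi$ plus twice the sum of $M_m(Y_m)$ over the $2k$ observations that $D$ removes or repeats. The derivatives in $x$ and $t$ of the integrand in \eqref{eq:cov} are third cumulants. By Lemma \ref{lem:cum}, \eqref{eq:cov} differs from $\Cpos[\ell_i(Y_i,\cdot),D]$ by at most $CM^6n^{-1/2-\alpha}$.

The tilt $D$ removes $Y_i$, removes $k-1$ uniformly chosen other observations, and repeats $k$ uniformly chosen others. Abbreviating $f_m(Y_m,\cdot)$ to $f_m$, we get
\[
\Av_{\mathcal I_k}D=f_i-\frac1{n-1}\sum_{m\ne i}f_m
=f_i+\frac{f_i}{n-1}-\frac{\sum_mS_m}{n-1}-\frac{\sum_m(f_m-S_m)}{n-1}.
\]
The first term, $f_i$, produces exactly the penalty of PCIC. The other three are bounded by $2Mv/n$, $2Mv^2$ and $2Mv/\sqrt n$. By Lemma \ref{lem:cum}, their covariances with $\ell_i(Y_i,\cdot)$ are at most $CM^6n^{-1-\alpha/2}$. Thus
\[
\E|T_n+P_k-\PCIC|\le C\bar w_2n^{-1/2-\alpha}
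\]
for each $k\le r$. The coefficients of the $P_k$ sum to one, so (iii) follows. \qed

\section{Proofs for the examples}\label{app:ex}

\textbf{Example 1.}
Take $\theta_0=0$, $v=|\theta|$ and $M_i(y)=1+|y|$. Then $f_i=\theta^2/2-y\theta$, $S_i=\theta^2/2$ and $\Xi=|n^{-1/2}\sum_iY_i|$. So (A1)--(A4) hold for every $l$.

We evaluate \eqref{eq:exact}, in which all $i$ contribute equally. Let $z=\sqrt n\,\theta$, and write $\sum_{m\ge2}Y_m=\sqrt{n-1}\,\xi$. The variables $(\xi,Y_1,\tilde Y_1)$ are independent standard normals for every $n$, so we may hold them fixed as $n\to\infty$. The tilted density of $z$ is proportional to
\[
1_{|z|\le\sqrt n}\exp\Big\{-\frac{n-1}{2n}z^2+\sqrt{\frac{n-1}n}\,\xi z+x\ell-tf-u\tilde f\Big\}.
\]
The last three terms in the exponent are bounded uniformly in $n$ and tend to zero pointwise. Hence this density converges to that of $N(\xi,1)$, with a Gaussian dominating function. Moreover,
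\[
n^{\alpha/2}\ell\to g(Y_1)z_+^\alpha,\quad-\sqrt nf\to Y_1z,\quad-\sqrt n\tilde f\to\tilde Y_1z,\quad nS_1=z^2/2,
\]
with polynomial domination in $z$. So the scaled cumulants converge, and Lemma \ref{lem:cum} justifies taking expectations.

The limits of the three terms of $n^{1+\alpha/2}\E[J_1]$ each contain a factor $\E[g(Y_1)]$ or $\E[Y_1^2g(Y_1)]$, so they vanish. Let $V(\xi)$ be the variance of $z_+^\alpha$ under $N(\xi,1)$. Since $\mathrm{cum}(z_+^\alpha,z_+^\alpha,z)=V'(\xi)$, the term $J_1'$ and Gaussian integration by parts give
\[
n^{1/2+\alpha}\E[G_n-\PCIC]\to\tfrac12\,\E[Y_1g(Y_1)^2]\;\E[\xi V(\xi)].
\]
The first expectation is positive, because $g$ is supported in $(0,\infty)$.

For the second, let $z,z'$ be conditionally independent $N(\xi,1)$ variables. Then $\E[\xi\mid z]=z/2$ and $\E[\xi\mid z,z']=(z+z')/3$. Therefore
\[
\E[\xi V(\xi)]=\tfrac12\E[z_+^{2\alpha+1}]-\tfrac23\E[z_+^{\alpha+1}(z')_+^\alpha].
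\]
The correlation of $z$ and $z'$ is $1/2$. So $(z,z')$ is an independent radius times $(\cos\varphi,\cos(\varphi-\pi/3))$, with $\varphi$ uniform. The last display is thus a positive multiple of
\[
\int_0^1(1-t^2)^\alpha dt-\tfrac23A(\alpha),\qquad
A(\alpha)=\int_{-\pi/6}^{\pi/2}\cos^{\alpha+1}\varphi\,\cos^\alpha(\varphi-\pi/3)\,d\varphi .
\]
Direct integration gives $A(0)=3/2$ and $A(1)=3/4$, so H\"older's inequality yields $\frac23A(\alpha)\le2^{-\alpha}$. Since $\int_0^1\log(1-t^2)\,dt=\log(4/e^2)$, Jensen's inequality bounds the first integral below by $(4/e^2)^\alpha$. As $e^2<8$, the difference is positive. \qed

\medskip
\noindent\textbf{Example 2.}
Let $c_k=\lim_nc_{k,n}$. The polynomial $1-\sum_kc_kz^k$ has finitely many roots. Choose an irrational $p\in(0,1)$ such that $e^{2\pi\mathrm ip}$ is not one of them. Let $Y_i$ be Bernoulli with mean $p$, let the prior be uniform on $\{0,1\}$, and let
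\[
h(1\mid0)=\frac{e^p-1}{e-1}=1-h(0\mid0),\qquad h(y\mid1)=h(y\mid0)e^{y-p}.
\]
Both are probability mass functions. Take $h_i=h$, $s_i=\log h$ and $w_i=1$.

Put $F(x)=\log(1+e^x)$, $u(x)=\E[F(x+Y_1-p)]-F(x)$ and $W_n=\sum_{i\le n}(Y_i-p)$. The log predictive density at $y$ is $\log h(y\mid0)+F(W_n+y-p)-F(W_n)$. Hence $\E[G_n]=\text{const}-\E[u(W_n)]$.

Since $\E[Y_1-p]=0$, we have $|u(x)|\le Ce^{-|x|}$. The local limit theorem for the binomial distribution then gives
\[
\E[u(W_n)]=\frac{\Psi(-np)+o(1)}{\sqrt{2\pi np(1-p)}},\qquad\Psi(x)=\sum_{j\in\mathbb Z}u(x+j).
\]
As $\E[\mathrm{CV}_k]=\E[G_{n-k}]$, the bias of the combination equals
\[
-\frac{\Omega(-np)+o(1)}{\sqrt{2\pi np(1-p)}},\qquad\Omega(x)=\Psi(x)-\sum_kc_k\Psi(x+kp).
\]
The function $\Omega$ is continuous and $1$-periodic. The logistic density $F''$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$, so the first Fourier coefficient of $\Omega$ is
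\[
\frac{1-e^{-2\pi\mathrm ip}}{2\sinh(2\pi^2)}\Big(1-\sum_kc_ke^{2\pi\mathrm ikp}\Big)\ne0 .
\]
Every tail of the sequence $-np$ is dense modulo $1$. Therefore $\limsup_n|\Omega(-np)|=\max|\Omega|>0$. \qed

\end{document}
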